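# Counting the Modes of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

*A Sharp Law in Dimension, Components and Resolution*

**Abstract.** A mixture of $k$ Gaussians in $\mathbb R^d$ can have more than $k$ modes, even when all components share a covariance. Finding bounds that are sharp in both $d$ and $k$ is an open problem. We solve it for modes that are at least one standard deviation apart. For $k\ge 3d$, their maximum number is $k\,(\Theta(L))^{d/2}$, where $L=\min\{d,\log(k/d)\}$ and the constants are absolute. The same law holds when the covariances differ by a bounded factor. At a finer resolution $\varepsilon$, the maximum is $k\,(\Theta(\sqrt L/\varepsilon))^d$ up to an arbitrarily small relative loss in the exponent, provided $d$ is large and $k$ exceeds a polynomial in $d/\varepsilon$. The lower bounds treat modes as fixed points of softmax attention. Attention over Gaussian keys is almost linear, and a small change in the extreme keys creates a stable fixed point at a prescribed location.

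**Keywords:** Gaussian mixtures · modes · softmax attention · mean shift · Hopfield networks · landscape complexity

## 1 Introduction

The modes of a Gaussian mixture are the cluster centers sought by mean shift. They are also the attractors of an iterated Bayes denoiser, and the genuine or spurious memories of a modern Hopfield network. On the line, $k$ components produce at most $k$ modes. In higher dimension, components can combine to create further modes, and their possible number is poorly understood.

Améndola and Rodriguez (2026, Problem 6.11) ask for upper and lower bounds that are sharp in the dimension $d$ and the number of components $k$. They also raise the question for mixtures with a common covariance. For these, the published lower bounds known to us are polynomial in $k$, while the upper bounds have order $2^{\Theta(k^2)}$.

We count modes at a given resolution. After a linear change of variables, the common covariance is the identity. Let $N_\varepsilon(d,k)$ be the largest number of modes, at pairwise distance at least $\varepsilon$, of a density
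$$
f(z)=\sum_{i=1}^k\pi_i\,\mathcal N(z;m_i,I_d),
$$
where the means and weights are arbitrary. For $k\ge3d$, the answer is governed by
$$
L=\min\{d,\ \log(k/d)\}\ \ge 1 .
$$

**Contributions.**

- **A sharp law at the scale of the noise.** We prove $N_1(d,k)=k\,(\Theta(L))^{d/2}$ (Theorem 2). This determines $\log N_1(d,k)$ up to absolute factors for every pair $(d,k)$ (Corollary 3). Between linear and exponential $k$, the leading term is $\frac d2\log\log(k/d)$.
- **The dependence on resolution.** The upper bound $k(C\sqrt L/\varepsilon)^d$ holds at all finer resolutions and extends to unequal covariances (Proposition 4). Its exponent $d$ is asymptotically optimal when $k$ is polynomially large in $d/\varepsilon$ (Theorem 6).
- **Attractors of attention.** The law of Theorem 2 also gives the largest number of separated attractors of a modern Hopfield network (Corollary 7).

Our lower bounds also bound the total number of modes from below. Our upper bounds require separation, so the unrestricted maximum remains open.

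**Related work.** Carreira-Perpiñán and Williams (2003) report Duistermaat's example of three isotropic components with four modes. Edelsbrunner, Fasy and Rote (2013) obtain about $k^{1.26}$ modes from products of such examples. Améndola, Engström and Haase (2020) construct $\binom kd+k$ modes using unequal, nearly singular covariances. They also prove a fewnomial upper bound, which Nguyen (2026) sharpens to $2^{\binom{k-1}2+1}(2k)^{k-1}$ for a common covariance. Okahara and Kobayashi (2026) show that four is the maximum for three components with a common covariance.

Several of our tools are borrowed. Gabet, Boursier and Boyer (2026) compute attention on Gaussian mixtures by differentiating a moment-generating function, and find the attractors of the iterated denoiser for two balanced atoms. We use the same identity. Our upper bound uses Maurey's sampling argument (Pisier, 1981), which yields a similar factor $\sqrt{\log(k/d)}$ for volumes of polytopes (Carl and Pajor, 1988). Our main lower bound is a first-moment count of Kac–Rice type, as in Auffinger, Ben Arous and Černý (2013). Changing the law of the data projections within such a count appears in Maillard, Ben Arous and Biroli (2020).

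## 2 Modes as Fixed Points of Attention

**Conventions.** A *mode* is a local maximum. It is *nondegenerate* if the Hessian there is negative definite. A set is *$\varepsilon$-separated* if its pairwise distances are at least $\varepsilon$. Unless stated otherwise, $c,C>0$ denote absolute constants that may change between lines.

**Attention as a gradient.** For a finite positive measure $\nu$ with compact support, define
$$
\Lambda(\theta)=\log\int e^{\langle g,\theta\rangle}\,d\nu(g),
\qquad
dp_\theta(g)=e^{\langle g,\theta\rangle-\Lambda(\theta)}\,d\nu(g).
$$
Then $T=\nabla\Lambda$ is the mean of $p_\theta$, and $\Sigma=\nabla^2\Lambda$ is its covariance. For $\nu=\sum_i w_i\delta_{g_i}$, the map $T$ is softmax attention with keys and values $g_i$ and biases $\log w_i$.

**Lemma 1 (From keys to mixtures).** *Let $\nu=\sum_{i=1}^k w_i\delta_{g_i}$, $\lambda>0$ and $b\in\mathbb R^d$. The function*
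$$
\exp\bigl(\Lambda(\theta)-\langle b,\theta\rangle-\lambda\|\theta\|^2/2\bigr)
$$
*is proportional to a Gaussian mixture density with means $(g_i-b)/\lambda$ and common covariance $I_d/\lambda$. Its nondegenerate modes are the points where*
$$
T(\theta)-\lambda\theta=b,\qquad \Sigma(\theta)\prec\lambda I_d .
$$

This follows by completing the square in each term and differentiating the logarithm. Rescaling space by $\sqrt\lambda$ gives unit covariance.

For a standard Gaussian measure of keys, the same formulas give $T(\theta)=\theta$ and $\Sigma(\theta)=I_d$. Every point is then a marginally stable fixed point. Both of our constructions perturb this situation.

## 3 The Law at the Scale of the Noise

### 3.1 Matching bounds

**Theorem 2 (Number of separated modes).** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $k\ge3d$ and $1\le\varepsilon\le\sqrt L$,*
$$
k\Bigl(\frac{c\sqrt L}{\varepsilon}\Bigr)^d\ \le\ N_\varepsilon(d,k)\ \le\ k\Bigl(\frac{C\sqrt L}{\varepsilon}\Bigr)^d .
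$$
*The lower bound is attained with nondegenerate modes.*

For example, $d^2$ components and $d^{100}$ components both allow $(\Theta(\log d))^{d/2}$ modes at unit separation. Once $k\ge de^d$, the number per component saturates at $(\Theta(d))^{d/2}$.

**Corollary 3 (All dimensions and sizes).** *For all $d\ge1$ and $k\ge2$, up to absolute constant factors,*
$$
\log N_1(d,k)\ \asymp\ \log k+\min\{d,k\}\,\log\bigl(2+\min\{d,\log(1+k/d)\}\bigr).
$$

### 3.2 Every mode is close to a short average

At a mode, the posterior law of the component mean is centered at that mode and has covariance at most $I_d$. An average of $n$ suitable means therefore lies within $\sqrt{d/n}$ of it. Taking $n\approx d/L$ balances the number of averages against this error. The argument does not need equal covariances.

**Proposition 4 (Upper bound).** *Let $k\ge3d$ and $0<\varepsilon\le\sqrt L$. A mixture of $k$ Gaussians with covariances $I_d\preceq\Gamma_i\preceq\kappa I_d$ has at most*
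$$
\max\{k,e^{6d}\}\,\bigl(3\kappa\sqrt L/\varepsilon\bigr)^d
$$
*modes in any $\varepsilon$-separated set.*

Thus, for fixed $\kappa$, unequal covariances change only the constant $C$ in Theorem 2.

### 3.3 Planting a mode with the extreme keys

The lower bound rests on the following construction.

**Proposition 5 (Many modes on a shell).** *There is an absolute constant $r_0$ with the following property. For $r\ge r_0$ and $d\ge r^2$, some unit-covariance mixture in $\mathbb R^d$ with at most $de^{2r^2}$ components has at least $(cr)^d$ nondegenerate modes at pairwise distance at least $c$.*

**Creating one mode.** Draw Gaussian keys and fix a query $\theta$ of norm $r$. To make $\theta$ stable, we push the mean of $p_\theta$ outward while reducing its radial variance. We add attention mass at radial offset $r/4$ and remove some near offset $r/2$. The effect on the mean is linear in the offset and the effect on the variance is quadratic, so both goals can be met.

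We use two populations of keys, sized so that each offset lies at the extreme edge of one population. Only $O(d)$ keys have to behave atypically. The event then has probability $e^{-O(d)}$, with a constant *independent of $r$*. The volume of the available locations contributes the factor $r^d$.

**Keeping the modes apart.** These modes are very flat: their curvature is exponentially small in $r^2$. Curvature alone gives a separation far too weak to match Proposition 4. However, two nearby modes would force $p_\theta$ to have lighter tails than a Gaussian along the line joining them. We show that the tail deficit is at most a constant times the curvature. The two small quantities cancel and leave an absolute separation. The proof is in Appendices B.2–B.5.

## 4 Finer Resolutions and Attractors

### 4.1 Below the scale of the noise

Proposition 4 allows an additional factor $\varepsilon^{-d}$ for $\varepsilon<1$. Almost all of it can be realized.

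**Theorem 6 (Fine resolution).** *For every $\eta\in(0,1)$ there is $A\ge3$ such that, whenever $d\ge A$, $0<\varepsilon\le1$ and $k\ge(d/\varepsilon)^A$,*
$$
k\Bigl(\frac{\sqrt L}{A\varepsilon}\Bigr)^{(1-\eta)d}\ \le\ N_\varepsilon(d,k)\ \le\ k\Bigl(\frac{C\sqrt L}{\varepsilon}\Bigr)^d .
$$

The construction splits the coordinates into blocks of constant dimension. In each block, keys spread uniformly over a sphere create a small sphere of maxima. Distant keys of tiny weight break it into many isolated modes. The product over the blocks has the required number of modes, but infinitely many keys. One importance sample of these keys preserves half of the modes (Appendix C.1).

### 4.2 Attractors of modern Hopfield networks

The retrieval map of Ramsauer et al. (2021), with the inverse temperature absorbed by rescaling, is
$$
z\longmapsto\sum_i\operatorname{softmax}_i\bigl(\langle\xi_i,z\rangle\bigr)\,\xi_i .
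$$
Call a fixed point an *attractor* if the Jacobian there has spectral radius less than one. This map has no free biases, but one additional coordinate can supply them.

**Corollary 7 (Number of attractors).** *For $d\ge2$ and $k\ge3d$, the largest size of a $1$-separated set of attractors, over all choices of at most $k$ patterns in $\mathbb R^d$, lies between $k(cL)^{d/2}$ and $k(CL)^{d/2}$.*

## 5 Conclusion

At the resolution of one standard deviation, the maximum number of modes is now known up to a factor $C^d$, uniformly in the number of components. The two conditions for a local maximum, on the posterior mean and the posterior covariance, account for the whole upper bound. Random keys with two levels of bias, followed by a shift, attain it. Our constants are far from practical. The remaining cases are fine resolutions with $k$ below a polynomial in $d/\varepsilon$, including the count with no separation at all.

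# Appendix

| Result | Proof |
|---|---|
| Proposition 4 | B.1 |
| Proposition 5 | B.5, using B.2–B.4 |
| Theorem 2 and Corollary 3 | B.6 |
| Theorem 6 | C.1 |
| Corollary 7 | C.2 |

## A Tools and Complements for Section 2

### A.1 Three operations on modes

**Padding.** Multiplying a mixture by a standard Gaussian density in new coordinates preserves its modes, their distances and their nondegeneracy. Hence $N_\varepsilon(d,k)$ is nondecreasing in $d$.

**Thinning.** By comparing volumes, a ball of radius $R$ in $\mathbb R^d$ contains at most $(1+2R/\varepsilon)^d$ points of an $\varepsilon$-separated set. Greedy selection from a finite $\varepsilon$-separated set therefore gives an $R$-separated subset containing at least a fraction $(1+2R/\varepsilon)^{-d}$ of its points.

**Copying.** Nondegenerate modes persist under perturbations that are locally small in $C^2$. Suppose a mixture with $k_0\le k$ components has $N$ nondegenerate, $\varepsilon$-separated modes. The average of $\lfloor k/k_0\rfloor$ sufficiently distant translates then has at least $kN/(2k_0)$ nondegenerate, $(\varepsilon/2)$-separated modes. Copying a single Gaussian shows that $N_\varepsilon(d,k)\ge k$ for every $\varepsilon$.

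### A.2 Three standard inequalities

For deterministic $a_i\ge0$ and independent standard Gaussian vectors $h_i$ of dimension at most $d$,
$$
\mathbb E\Bigl\|\sum_i a_i(h_ih_i^\top-I)\Bigr\|_{\rm op}
\le C\Bigl(\sqrt{d\textstyle\sum_i a_i^2}+d\max_i a_i\Bigr).\tag{1}
$$
This is Bernstein's inequality applied on a $1/4$-net of the sphere (Vershynin, 2018, Theorem 2.8.2 and Section 4.4).

For independent random pairs $(a_i,y_i)\in\mathbb R\times\mathbb R^d$, with the supremum taken over half-spaces $H$,
$$
\mathbb E\sup_H\Bigl|\sum_i\bigl(a_i\mathbf 1_H(y_i)-\mathbb E[a_i\mathbf 1_H(y_i)]\bigr)\Bigr|
\le C\sqrt{d\,\mathbb E\textstyle\sum_i a_i^2}.\tag{2}
$$
This follows from symmetrization and Dudley's inequality. The covering numbers are those of a class of VC dimension $d+1$, under the probability measure proportional to $\sum_i a_i^2\delta_{y_i}$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

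Finally, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log(1/\mathbb P(E))-\log2$. Thus
$$
\mathbb Q(E)\ge\tfrac12\quad\Longrightarrow\quad
\mathbb P(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}.\tag{3}
$$

## B Proofs for Section 3

### B.1 Covering by short averages (proof of Proposition 4)

Write $f=\sum_i e^{-V_i}$, where $\kappa^{-1}I\preceq\nabla^2V_i\preceq I$. At a mode $z$, put $p_i=e^{-V_i(z)}/f(z)$. The conditions $\nabla f(z)=0$ and $\operatorname{tr}\nabla^2f(z)\le0$ give
$$
\sum_i p_i\nabla V_i(z)=0,\qquad \sum_i p_i\|\nabla V_i(z)\|^2\le d .
$$
Let $n=\lceil d/L\rceil$. Draw $n$ indices independently from $p$, and let $\bar V$ be the average of the corresponding $V_i$. Then $\mathbb E\|\nabla\bar V(z)\|^2\le d/n\le L$. Since $\bar V$ is $\kappa^{-1}$-strongly convex, for some multiset of indices the minimizer of $\bar V$ is within $\kappa\sqrt L$ of $z$.

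All modes are therefore covered by $\binom{k+n-1}{n}$ balls of radius $\kappa\sqrt L$. If $L=d$, there are $k$ balls. Otherwise $k=de^L$ and $d/L\le n\le 2d/L$, so
$$
\binom{k+n-1}{n}\le(2ek/n)^n\le(2eLe^L)^{2d/L}\le e^{6d}.
$$
Each ball contains at most $(3\kappa\sqrt L/\varepsilon)^d$ points of an $\varepsilon$-separated set. ∎

### B.2 Two populations of keys (preparation for Proposition 5)

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. A large absolute constant $M$ is fixed in B.3, and $r_0$ is chosen after $M$. Assume $r\ge r_0$ and $d\ge r^2$. Set
$$
a_1=r/4,\qquad a_2=r/2,\qquad W_j=\frac{\mu r}{\varphi(a_j)},
$$
where $\mu$ is determined by $W_1+W_2=1$. Then $\varphi(r/2)/(2r)\le\mu\le\varphi(r/2)/r$. Under the substitution $z=a_j-s/r$,
$$
W_j\varphi(z)\,|dz|=\mu\exp\Bigl(\frac{a_j}{r}s-\frac{s^2}{2r^2}\Bigr)\,ds.\tag{4}
$$
Let $J=[a_1-1/r,a_1]$, and define $K$ by $KW_1\int_J\varphi=10\mu$. By (4), $0<K\le10$. Put
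$$
\chi_1=\mathbf 1_{(-\infty,a_1]}+K\mathbf 1_J,\qquad
\chi_2=\mathbf 1_{(-\infty,a_2]},
$$
$$
\tau_j=\frac{\varphi(r+a_j)}r,\qquad
Z_j=\int\chi_j(z)\varphi(r+z)\,dz .
$$
We have $\int_{a_j}^\infty\varphi(r+z)\,dz\le\tau_j$ and $\int_J\varphi(r+z)\,dz\le4\tau_1$. Hence $1-\tau_j\le Z_j\le1+40\tau_j$, and in particular $Z_j\in[1/2,2]$.

Population $j$ consists of $n_j=\lceil Md/\tau_j\rceil$ keys, each of weight $W_jZ_j/n_j$. Under $\mathbb P$, all keys $g_i$ are independent with law $\mathcal N(0,I_d)$. Their total number $k_0=n_1+n_2$ satisfies
$$
d\le k_0\le CMdr\,e^{9r^2/8}\le de^{2r^2}.
$$
Let $p_\theta,T,\Sigma$ refer to these weighted keys, and set
$$
\lambda=1+\mu/2,\qquad \zeta=\mu/k_0^4,\qquad
\mathcal S=\{\theta:r\le\|\theta\|\le r+\zeta\}.
$$
For an absolute constant $C_1$, call $\theta\in\mathcal S$ *good* if the following conditions hold.

- **(G1)** $\|T(\theta)-\lambda\theta\|\le\mu/4$.
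- **(G2)** $\Sigma(\theta)\preceq(\lambda-\mu/4)I_d$.
- **(G3)** For every unit vector $v$ with $|\langle v,\theta\rangle|\le1$ and every $t\ge0$,
$$
p_\theta\{g:\langle g-T(\theta),v\rangle\ge t\}\ \ge\ \bar\Phi(t)-C_1\mu e^{-t}.
$$

### B.3 The probability of a good point (preparation for Proposition 5)

**Lemma 8.** *The absolute constants $M,C_1,r_0$ can be chosen so that every $\theta\in\mathcal S$ is good with $\mathbb P$-probability at least $e^{-Cd}$.*

*Proof.* By rotation invariance, take $\theta$ to be a positive multiple of $e_1$. We first work at $re_1$. Write
$$
y_i=g_i-re_1=(z_i,h_i)\in\mathbb R\times\mathbb R^{d-1}.
$$
Until $M$ is fixed in Step 3, constants do not depend on it.

**Step 1: The planted law.** Under $\mathbb Q$, let $z_i$ have density $\chi_j(z)\varphi(r+z)/Z_j$ in population $j$. The $h_i$ remain standard Gaussian, and all variables remain independent. One key contributes relative entropy
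$$
\mathbb E_{\mathbb Q}\log\chi_j(z_i)-\log Z_j\le C\tau_j .
$$
Indeed, $\log\chi_j(z_i)$ vanishes unless $j=1$ and $z_i\in J$, an event of probability at most $88\tau_1$. Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\le CMd$. All expectations below are under $\mathbb Q$.

**Step 2: Expected attention moments.** The attention weights at $re_1$ are proportional to $q_i=w_ie^{rz_i+r^2/2}$. Since $\varphi(r+z)e^{rz+r^2/2}=\varphi(z)$,
$$
\mathbb E\sum_i q_iF(z_i)=\sum_{j=1}^2W_j\int F\chi_j\varphi .\tag{5}
$$
The measure on the right is the standard Gaussian, with two tails removed and mass $10\mu$ added on $J$. The removed masses are at most $4\mu$ and $2\mu$. Using $\int_a^\infty z\varphi=\varphi(a)$ and $\int_a^\infty(z^2-1)\varphi=a\varphi(a)$, we obtain
$$
\begin{aligned}
\Bigl|\mathbb E\sum_i q_i-1\Bigr|&\le16\mu,\\
\mathbb E\sum_i q_iz_i&=-2\mu r+10\mu\bigl(r/4+O(1/r)\bigr)=\mu r/2+O(\mu/r),\\
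\mathbb E\sum_i q_i(z_i^2-1)&=-\tfrac34\mu r^2+10\mu\bigl(r^2/16+O(1)\bigr)=-\mu r^2/8+O(\mu).
\end{aligned}
$$

**Step 3: Fluctuations.** For a key in population $j$, let $s_i=r(a_j-z_i)\ge0$. Then
$$
q_i=\frac{\mu Z_j}{n_j\tau_j}e^{-s_i}\le\frac{2\mu}{Md}e^{-s_i}.
$$
Together with (4) and (5), this gives, for every $F\ge0$,
$$
\mathbb E\sum_i q_i^2F(s_i)\le\frac{24\mu^2}{Md}\int_0^\infty F(s)e^{-s/2}\,ds.\tag{6}
$$
Since $|z_i|\le r(1+s_i)$, it follows that $\mathbb E\sum_i q_i^2|z_i|^m\le Cr^m\mu^2/(Md)$ for $m=0,2,4$.

Put $\delta=C/\sqrt M$, with $C$ large enough. Apply Chebyshev's inequality to the scalar and vector sums below. For the matrix sum, apply (1) conditionally on the $z_i$, then Markov's inequality. With probability at least $0.9$, all of the following hold:
$$
\begin{gathered}
\Bigl|\sum_i q_i-1\Bigr|\le(16+\delta)\mu,\qquad
\Bigl|\sum_i q_iz_i-\frac{\mu r}2\Bigr|\le\Bigl(\frac Cr+\delta\Bigr)\mu,\\
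\sum_i q_i(z_i^2-1)\le-\Bigl(\frac18-\delta-\frac C{r^2}\Bigr)\mu r^2,\qquad
\Bigl\|\sum_i q_ih_i\Bigr\|\le\delta\mu,\\
\Bigl\|\sum_i q_iz_ih_i\Bigr\|\le\delta\mu r,\qquad
\Bigl\|\sum_i q_i(h_ih_i^\top-I)\Bigr\|_{\rm op}\le\delta\mu .
\end{gathered}
$$
The second estimate uses $d\ge r^2$. Fix $M\ge1$ so that $\delta\le1/100$.

Write $S_0=\sum_i q_i$. Since $\mu r\to0$ as $r\to\infty$, for large $r_0$ we have
$$
\|T(re_1)-\lambda re_1\|
=\Bigl\|S_0^{-1}\sum_i q_iy_i-\frac{\mu r}2e_1\Bigr\|\le\mu/8.\tag{7}
$$
For a unit vector $v=(v_1,v')$, we also have
$$
\sum_i q_i\bigl(\langle y_i,v\rangle^2-1\bigr)
\le\mu\Bigl(-\frac{r^2v_1^2}{16}+2\delta r|v_1|+\delta\Bigr)
\le(16\delta^2+\delta)\mu .
$$
A variance is at most the second moment about any point. Therefore
$$
\Sigma(re_1)\preceq(1+\mu/8)I_d=(\lambda-3\mu/8)I_d.\tag{8}
$$

**Step 4: A uniform lower bound on tails.** For integers $m\ge0$ and half-spaces $H$, let
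$$
X_m(H)=\sum_i q_i\mathbf 1\{s_i\ge8m\}\mathbf 1_H(y_i).
$$
By (2) and (6), $\mathbb E\sup_H|X_m(H)-\mathbb EX_m(H)|\le C\mu e^{-2m}$. Multiply by $e^m$, sum over $m$, and apply Markov's inequality. With probability at least $0.9$,
$$
\sup_H|X_m(H)-\mathbb EX_m(H)|\le C\mu e^{-m}\quad\text{for all }m.\tag{9}
$$
Let $v$ be a unit vector with $|v_1|\le1/r$, and let $t\ge0$. Take $m=\lfloor t\rfloor$ and $H=\{y:\langle y,v\rangle\ge t\}$. Since $\chi_j\ge1$ below $a_j$ and $W_1+W_2=1$, equation (5) gives
$$
\mathbb EX_m(H)\ge\bar\Phi(t)-\sum_jW_j\int_{a_j-8m/r}^\infty
\varphi(z)\,\Pr\{zv_1+\langle h,v'\rangle\ge t\}\,dz,
$$
where $h$ is standard Gaussian. At $z=a_j-s/r$, and for $r^2\ge48$, Chernoff's bound shows that the probability in the integral is at most
$$
e^{-6t+6|z|/r+18}\le Ce^{-6t+|s|/8}.
$$
By (4), the subtracted sum is at most
$$
C\mu e^{-6t}\Bigl(\int_{-\infty}^0e^{s/8}\,ds+\int_0^{8m}e^{5s/8}\,ds\Bigr)\le C\mu e^{-t}.
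$$
The attention mass of $H$ is at least $X_m(H)/S_0$. Using (9), $S_0\le1+17\mu$ and $\bar\Phi(t)\le Ce^{-t}$, we conclude that, simultaneously for all such $v$ and $t$,
$$
p_{re_1}\{g:\langle g-re_1,v\rangle\ge t\}\ge\bar\Phi(t)-C\mu e^{-t}.\tag{10}
$$

**Step 5: Passing to the shell.** Each key has density at most $22$ with respect to the standard Gaussian, so $\mathbb E\sum_i\|g_i\|^2\le22k_0^2$. With probability at least $0.9$, we thus have $\max_i\|g_i\|\le Ck_0$.

Moving the query from $re_1$ to $\theta$ then multiplies each attention weight by $1+O(k_0\zeta)$. It changes $T$ and $\Sigma$ by $O(k_0^3\zeta)=O(\mu/k_0)$. For large $r_0$, (7) and (8) therefore imply (G1) and (G2).

If $v$ is a unit vector with $|\langle v,\theta\rangle|\le1$, then $|v_1|\le1/r$ and
$$
|\langle T(\theta)-re_1,v\rangle|\le\mu/4+\mu/2+\zeta\le\mu .
$$
Apply (10) at $t+\mu$, and use $\bar\Phi(t+\mu)\ge\bar\Phi(t)-\mu\varphi(t)$ and the comparison of weights above. This gives (G3) with an absolute constant $C_1$.

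Hence $\theta$ is good with $\mathbb Q$-probability at least $0.7$. Step 1 and (3) complete the proof. ∎

### B.4 Separation of good points (preparation for Proposition 5)

**Lemma 9.** *If $\theta\ne\theta'$ are good and $T(\theta)-\lambda\theta=T(\theta')-\lambda\theta'$, then $\|\theta-\theta'\|\ge c$.*

*Proof.* Write $\theta'=\theta+\rho v$ with $\|v\|=1$. We may assume $0<\rho\le1/2$. Let $g\sim p_\theta$, and put
$$
Y=\langle g-T(\theta),v\rangle,\qquad S=\rho Y,\qquad
a=\lambda\rho^2\le\tfrac12,\qquad Z=\mathbb Ee^S .
$$
The law $p_{\theta'}$ has density $e^S/Z$ with respect to $p_\theta$. The hypothesis and (G2) at both points give
$$
\mathbb ES=0,\qquad \mathbb ES^2\le a-\frac{\mu\rho^2}4,\qquad
\mathbb E[Se^S]=aZ,\qquad \mathbb E[S^2e^S]\le(a+a^2)Z .
$$
Consider the test function
$$
\Psi(s)=\frac{s^2(1+e^s)}2-s(e^s-1)+\frac{a(1-a)}2(e^s-1-s).
$$
On substituting the four relations, the terms in $Z$ cancel:
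$$
\mathbb E\Psi(S)\le\frac{a^2}2-\frac{\mu\rho^2}8.\tag{11}
$$
We have $\Psi(0)=\Psi'(0)=0$ and
$$
\Psi''(s)=\int_0^s xe^x\,dx+\frac{s^2+a(1-a)}2e^s\ \in\ \bigl[0,(s^2+\rho^2)e^{|s|}\bigr].
$$
Thus $\Psi$ is convex and nonnegative, and for $t\ge0$,
$$
\rho|\Psi'(\pm\rho t)|\le\rho^4(t^3+t)e^{t/2}.\tag{12}
$$

Nonnegativity and (11) first give $\rho\ge\sqrt\mu/4$. Both points lie in $\mathcal S$, so $|2\rho\langle v,\theta\rangle+\rho^2|\le3r\zeta$. Consequently,
$$
|\langle v,\theta\rangle|\le\frac\rho2+\frac{3r\zeta}{2\rho}\le1 .
$$
Condition (G3) therefore applies to both $v$ and $-v$. Let $G$ be a standard normal variable. Integrating tails and using (12),
$$
\mathbb E\Psi(S)=\sum_\pm\int_0^\infty\rho|\Psi'(\pm\rho t)|\,\Pr(\pm Y\ge t)\,dt
\ \ge\ \mathbb E\Psi(\rho G)-C\mu\rho^4 .
$$
The Gaussian expectation is explicit:
$$
\mathbb E\Psi(\rho G)=\frac{\rho^4}2+\frac{a(1-a)-\rho^2(1-\rho^2)}2\bigl(e^{\rho^2/2}-1\bigr)\ge\frac{\rho^4}2,
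$$
because $\rho^2\le a\le1/2$. Finally, $a^2\le(1+2\mu)\rho^4$. Comparison with (11) gives $\mu\rho^2/8\le C\mu\rho^4$, and hence $\rho\ge c$. ∎

### B.5 From volume to modes (proof of Proposition 5)

Let $B_1$ be the unit ball. By Lemma 8 and Fubini's theorem, there is a realization of the keys whose set $\mathcal G$ of good points satisfies
$$
\operatorname{vol}(\mathcal G)\ge e^{-Cd}\operatorname{vol}(\mathcal S)
\ge e^{-Cd}\zeta r^{d-1}\operatorname{vol}(B_1).
$$
Since $r^2\le d$, we have $k_0\le e^{3d}$ and $\zeta/r\ge e^{-Cd}$. Thus $\operatorname{vol}(\mathcal G)\ge(cr)^d\operatorname{vol}(B_1)$.

Let $F(\theta)=T(\theta)-\lambda\theta$. The area formula and (G2) give
$$
\int_{\mathbb R^d}\#\bigl(\mathcal G\cap F^{-1}(b)\bigr)\,db
=\int_{\mathcal G}|\det DF|
\ge(\mu/4)^d\operatorname{vol}(\mathcal G).
$$
By (G1), the integrand on the left vanishes when $\|b\|>\mu/4$. Some $b$ therefore has at least $(cr)^d$ good preimages. By Lemma 1, they are nondegenerate modes of one mixture with $k_0$ components and covariance $I_d/\lambda$. By Lemma 9, they are $c$-separated. Rescaling by $\sqrt\lambda\ge1$ gives unit covariance and does not reduce distances. ∎

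### B.6 Assembling the bounds (proofs of Theorem 2 and Corollary 3)

*Proof of Theorem 2.* The upper bound is Proposition 4 with $\kappa=1$. For the lower bound, put $r=\sqrt{L/2}$. If $r<r_0$, the bound $N_\varepsilon\ge k$ suffices once $c$ is small enough.

Otherwise Proposition 5 applies, and it uses at most $de^L\le\min\{k,e^{2d}\}$ components. Copying gives $k(cr)^d$ nondegenerate modes with an absolute separation. Thinning to separation $\varepsilon\ge1$ loses a factor of at most $(C\varepsilon)^d$. ∎

*Proof of Corollary 3.* For $k\ge3d$, the upper bound follows from Theorem 2. For $k<3d$, restrict the mixture to the affine hull of its means, which contains all modes. This gives $N_1(d,k)\le N_1(k,3k)\le C^k$.

For the lower bound, fix an absolute $L_0\ge2$ such that $c\sqrt L\ge L^{1/4}$ for $L\ge L_0$. If $d\ge L_0$ and $k\ge e^{L_0}d$, Theorem 2 gives the claim.

In all other cases, the last logarithm in the corollary is bounded. Since $N_1\ge k\ge2$, it suffices to prove $\log N_1\ge c\min\{d,k\}$ when this minimum is large. Apply Theorem 2 in dimension $\lfloor e^{-L_0}\min\{d,k\}\rfloor$, then pad. ∎

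## C Proofs for Section 4

### C.1 Sampling a product measure (proof of Theorem 6)

The upper bound is Proposition 4. For the lower bound, set
$$
\ell=\lceil2/\eta\rceil,\qquad n=\lfloor d/\ell\rfloor,\qquad D=d/\varepsilon .
$$
In this proof, constants may depend on $\ell$. We take $A$ large in terms of $\ell$, so that $d$ and $D$ are large.

**Step 1: One block.** Let $\sigma$ be the uniform probability measure on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$. Its log-moment-generating function is $\psi(\|\theta\|)$, where $\psi$ is analytic near zero and
$$
\psi(t)=\frac{t^2}2-\frac{t^4}{4(\ell+2)}+O(t^6).
$$
Choose $\rho_0\le1/2$ so that, for $0<t\le2\rho_0$,
$$
0\le\psi(t)\le\frac{t^2}2,\qquad
\frac{\psi'(t)}t\ge\frac34,\qquad
\frac{\psi'(t)}t-\psi''(t)\ge\frac{t^2}{\ell+2}.
$$
Set
$$
\rho=\rho_0\sqrt{L/d},\qquad \delta=\varepsilon/\sqrt L,\qquad R=D^4,\qquad\beta=D^{-2\ell-12}.
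$$
Both $\rho$ and $\delta$ are at least $1/D$. Let $U$ be a maximal $\delta$-separated subset of the unit sphere in $\mathbb R^\ell$. Then $c\delta^{-(\ell-1)}\le|U|\le D^\ell$. Define
$$
\nu=(1-\beta)e^{-\psi(\rho)}\sigma+\beta e^{-R\rho}\sum_{u\in U}\delta_{Ru},
$$
where $\delta_{Ru}$ is a point mass.

For $u\in U$, let $\sigma_u$ be the normalized tilt of $\sigma$ by $e^{\langle g,\rho u\rangle}$. The measure $e^{\langle g,\rho u\rangle}d\nu(g)$ is the probability measure
$$
P_u=(1-\beta)\sigma_u+\beta\delta_{Ru}
$$
plus a positive remainder of mass at most $\beta|U|e^{-R\rho\delta^2/2}\le e^{-D/2}$.

The mean of $P_u$ is $\lambda\rho u$, where
$$
\lambda=(1-\beta)\frac{\psi'(\rho)}\rho+\frac{\beta R}\rho\ge\frac12
$$
does not depend on $u$. By symmetry, the covariance of $P_u$ has no cross terms between $u$ and $u^\perp$. On $u^\perp$, the variance is $(1-\beta)\psi'(\rho)/\rho\le\lambda-\beta$. Along $u$, it is at most $(1-\beta)\psi''(\rho)+\beta R^2$. This is no larger than the variance on $u^\perp$, because $\beta R^2\le\rho^2/(2\ell+4)$. Hence
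$$
\operatorname{Cov}(P_u)\preceq(\lambda-\beta)I_\ell.\tag{13}
$$

**Step 2: The product and its sample.** Consider $\nu^{\otimes n}$ and the candidate points $\theta=\rho(u_1,\ldots,u_n)$, with $u_j\in U$. All keys have norm at most $D^5$. By Step 1, the tilted law $p_\theta$ has mean $\lambda\theta$ and covariance at most $(\lambda-\beta)I$, up to errors $O(e^{-D/4})$.

Let $\bar\nu=(1-\beta)\sigma+\beta|U|^{-1}\sum_{u\in U}\delta_{Ru}$. In one block, the density of the tilted law with respect to $\bar\nu$ has second moment at most
$$
e^{\psi(2\rho)}+\beta|U|^2\le e^{2\rho^2}+D^{-12}.
$$
Therefore $W_\theta=dp_\theta/d\bar\nu^{\otimes n}$ has second moment at most $e^{2n\rho^2+1}\le3e^{L/2}$.

Let $B$ be a large constant. Draw $k_0=\lceil D^{2B}e^{L/2}\rceil$ independent keys $g_i$ from $\bar\nu^{\otimes n}$. Give each the weight $(d\nu^{\otimes n}/d\bar\nu^{\otimes n})(g_i)$, and let $\widehat\Lambda$ be the resulting function $\Lambda$. At a candidate $\theta$, the attention weights are proportional to $W_\theta(g_i)$.

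Fix a candidate. By Chebyshev's inequality, with probability at least $1/2$, the average
$$
\frac1{k_0}\sum_iW_\theta(g_i)\,(1,\ g_i,\ g_ig_i^\top)
$$
is within $O(D^{10-B})$ of the corresponding moments of $p_\theta$. On this event, the function $G(x)=\widehat\Lambda(x)-\lambda\|x\|^2/2$ satisfies
$$
\|\nabla G(\theta)\|\le CD^{20-B},\qquad
\nabla^2G(\theta)\preceq-(\beta-CD^{20-B})I.\tag{14}
$$
By averaging, some sample satisfies (14) for at least half of the $|U|^n$ candidates. Fix this sample.

**Step 3: Exact modes.** The third derivative of $G$ is a third central moment of the keys, so $\nabla^2G$ is $8D^{15}$-Lipschitz. Put $t=\beta D^{-16}$, and choose $B=4\ell+61$. For large $D$, condition (14) implies $\|\nabla G(\theta)\|<\beta t/4$. It also implies $\nabla^2G\preceq-\beta I/2$ throughout the ball of radius $t$ about $\theta$.

Thus $G$ is smaller on the boundary of this ball than at its center. It has a nondegenerate local maximum within $t\le\varepsilon/4$ of $\theta$. By Lemma 1, this is a mode of the Gaussian mixture proportional to $e^G$.

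**Step 4: Counting.** Around each candidate, take the product of $n$ open balls of radius $\rho\delta/2=\rho_0\varepsilon/(2\sqrt d)$. These sets are disjoint, lie within $\varepsilon$ of their centers, and have volume at least $(c\varepsilon/\sqrt d)^{\ell n}$. Since $\ell n\ge d/2$, a ball of radius $2\varepsilon$ in $\mathbb R^{\ell n}$ has volume at most $(C\varepsilon/\sqrt d)^{\ell n}$. Any ball of radius $\varepsilon$ therefore contains at most $C^d$ candidates.

Greedy selection among the candidates satisfying (14) now gives at least
$$
c^d\bigl(\sqrt L/\varepsilon\bigr)^{(\ell-1)n}
$$
nondegenerate modes that are $(\varepsilon/2)$-separated.

For large $A$, we have $k_0\le2D^{2B}\sqrt k\le k$. Also, $k_0\le C^d(\sqrt L/\varepsilon)^{2B}$. Rescale to unit covariance, pad to dimension $d$, copy, and thin to separation $\varepsilon$. This yields
$$
N_\varepsilon(d,k)\ge k\,c^d\bigl(\sqrt L/\varepsilon\bigr)^{(\ell-1)n-2B}.
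$$
For $d\ge A$ and $A$ large, the exponent is at least $(1-\eta)d$, and $c^d\ge A^{-(1-\eta)d}$. ∎

### C.2 Encoding the weights in one coordinate (proof of Corollary 7)

The Jacobian of the retrieval map is the positive semidefinite matrix $\Sigma$. By Lemma 1 with $w_i=1$, $\lambda=1$ and $b=0$, the attractors are exactly the nondegenerate modes of a unit-covariance mixture. This proves the upper bound.

For the lower bound, apply Theorem 2 in dimension $d-1$, then thin. Since $\min\{d-1,\log(k/(d-1))\}\ge L/2$ and $L\le d$, we obtain a mixture with at least $k(cL)^{d/2}$ nondegenerate, $2$-separated modes. Write its logarithm, up to a constant, as
$$
G(z)=\log\sum_i e^{\langle m_i,z\rangle+b_i}-\|z\|^2/2 .
$$
Take the patterns $\xi_i=(m_i,\,H+b_i/H)\in\mathbb R^d$. At $x=(z,H+t)$,
$$
\log\sum_i e^{\langle\xi_i,x\rangle}-\frac{\|x\|^2}2
=\frac{H^2}2+\log\sum_i e^{\langle m_i,z\rangle+b_i(1+t/H)}-\frac{\|z\|^2+t^2}2 .
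$$
After subtracting $H^2/2$, this converges locally in $C^2$ to $G(z)-t^2/2$ as $H\to\infty$. For large $H$, all the selected modes persist and remain $1$-separated. Each is an attractor of the retrieval map. ∎
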